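# Two-Timescale Gradient Methods with Superlinear Timescale Separation for Strict-Saddle Inner Problems: Global Convergence and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-timescale gradient methods on nonconvex-nonconcave minimax problems whose inner maximization may have strict saddles but has no suboptimal second-order critical point. The saddles must satisfy a spectral gap condition, which is automatic for isolated or Morse–Bott critical points. We first show that every sufficiently large fixed timescale separation fails on this class, and so does every unbounded nondecreasing separation $\tau_k$ with bounded increments. We then prove that a *superlinear* separation succeeds. If $\tau_k/k\to\infty$ and $\sum_k1/\tau_k=\infty$, then for almost every initial point whose run is bounded, the max player becomes an exact best responder in the limit, with no injected noise. If the max function also has no suboptimal critical point, every accumulation point is a *global* minimax point. Among unbounded nondecreasing schedules whose increments have a limit, the two conditions on $\tau_k$ are also necessary for this guarantee, and they exclude polynomial rates. The results cover gradient descent ascent, extragradient, and their alternating and double-step alternating variants.

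## 1. Introduction

Randomly initialized gradient descent avoids strict saddle points (Lee et al., 2016; 2019). This matters because many nonconvex losses have strict saddles and no other suboptimal critical points, so that avoidance leads to global optimality. It is natural to want the same principle for

$$\min_x\max_y f(x,y).$$

The usual candidates are *two-timescale* methods, in which the step size of $x$ is smaller than that of $y$ by a factor $\tau$. Their stable equilibria are related to local minimax points when $\tau$ is large (Jin et al., 2020; Fiez & Ratliff, 2021; Chae et al., 2024). Kim & Kim (2024) added a double-step alternating update and let $\tau=\tau_k$ increase, with the aim of a theory comparable to that of gradient descent. Their global guarantee needs a star-convex-star-concave objective. They left open both the choice of $\tau_k$ and the escape behavior of the resulting non-autonomous system.

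The reason for separating timescales is that a fast max player should act as a maximization oracle. The min player would then descend the max function $\Phi(x):=\sup_yf(x,y)$. We ask when this is true if $f(x,\cdot)$ has strict saddles.

Avoidance alone does not answer the question. As $x$ moves, a maximizer can turn into a saddle, and by then $y$ may be exponentially close to it. A faster max player leaves the saddle faster, but it has also come closer to it beforehand. These two effects cancel, and the error does not shrink as $\tau$ is made larger. What matters is how fast $\tau_k$ *grows*. Our contributions are as follows.

- **Failure of fixed and slowly increasing separation.** In Section 4, we give one smooth function on $\mathbb R^2$ that is strongly convex in $x$ and has no spurious local maximum in $y$. On it, all methods considered here oscillate forever from an open set of initial points if $\tau_k$ has bounded increments and becomes large enough. This includes the schedules of Kim & Kim (2024). For fixed $\tau$, the amplitude does not vanish as $\tau\to\infty$.

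- **Tracking under superlinear separation.** In Section 5, we assume $\tau_k/k\to\infty$, $\sum_k1/\tau_k=\infty$ and the spectral gap condition. Along almost every bounded run, the max player is then near inner second-order critical points for all but a vanishing fraction of the min player's time.

- **Global convergence and a sharp threshold.** In Section 6, we further assume that inner second-order critical points are inner maximizers. Then $\Phi(x_k)-f(x_k,y_k)\to0$ along almost every bounded run. If $\Phi$ has no suboptimal critical point, all accumulation points are global minimax points, even when these are not stationary. Among unbounded nondecreasing schedules whose increments have a limit, our conditions on $\tau_k$ are necessary and sufficient for this conclusion.

## 2. Related Work

**Global Convergence of Two-Timescale Methods** Classical two-timescale theory assumes that the fast variable has a globally attracting equilibrium (Borkar, 1997). In minimax optimization, global guarantees are known under inner concavity (Lin et al., 2020), the Polyak–Łojasiewicz (PL) condition (Yang et al., 2020; 2022; Fiez et al., 2021) and gradient dominance (Daskalakis et al., 2020). Li et al. (2023) use an adaptively increasing separation under strong concavity. Each of these conditions excludes inner strict saddles.

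Jin et al. (2020) allow any inner problem but assume a maximization oracle. In bilevel optimization, Bolte et al. (2025) treat nonconvex lower levels whose critical points keep their type as $x$ varies, and Zhang et al. (2026) study escape from lower-level saddles. We allow critical points to change type, and we use no inner loop or perturbation.

**Methods That Select Local Minimax Points** Chae et al. (2023) asked for a first-order method that converges only to local minimax points. Hu & Simchi-Levi (2026) combine gradients, function comparisons and random restarts. They obtain almost sure convergence to a calm local minimax point when one exists and all stationary points are non-degenerate. Chen et al. (2026) construct a deterministic gradient method whose reported sequence can converge only to local minimax points. Those works design new algorithms for general objectives. We analyze the existing single-loop algorithms on a structured class, and obtain global optimality without assuming that a local minimax point exists.

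**Saddle Avoidance and Delayed Escape** Panageas et al. (2019) and Muşat & Boumal (2026) prove non-autonomous avoidance theorems. These exclude convergence to a saddle, whereas we must bound the duration of infinitely many visits. Du et al. (2017) showed that gradient descent can spend geometrically growing times at successive saddles. The failure in Section 4 is an instance of delayed loss of stability in slow-fast systems (Neishtadt, 1987; Benoît, 1991).

Our escape estimate adapts the volume argument of Bowen & Ruelle (1975), with quadratic forms as in Lewowicz (1980). Our analysis of the min player uses the Moreau envelope, following Davis & Drusvyatskiy (2019) and Jin et al. (2020), and a critical value argument in the style of Benaïm et al. (2005).

## 3. Preliminaries

### 3.1. Notations and Problem Setting

Write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $d=d_1+d_2$. Let $A=\nabla^2_{xx}f$, $B=\nabla^2_{yy}f$ and $C=\nabla^2_{xy}f$. When $B$ is invertible, let $S=A-CB^{-1}C^\top$. "Almost every" refers to Lebesgue measure.

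**Assumption 1** (Smoothness). *The domain is $\Omega=X\times Y$, where $X$ and $Y$ are open and convex. Moreover, $f\in C^2(\Omega)$ and $\|\nabla^2f\|\le L$ on $\Omega$.*

The domain may be the whole space. We allow smaller domains in order to cover polynomial objectives. No projection is used.

### 3.2. Two-Timescale Gradient Methods

Let $\alpha_k=\eta/\tau_k$, $\beta_k=\eta/\gamma_k$, and

$$G_k(x,y):=\Big(-\alpha_k\nabla_xf(x,y),\ \ \eta\nabla_yf\big(x-\beta_k\nabla_xf(x,y),\,y\big)\Big).$$

For a fixed $\theta\in\{0,1\}$, we study

$$z_{k+1}=w_k(z_k):=z_k+G_k\big(z_k+\theta G_k(z_k)\big).\tag{1}$$

The choice $\theta=0$ gives gradient descent ascent (GDA), and $\theta=1$ gives extragradient (EG). The update is simultaneous for $\gamma_k=\infty$, alternating for $\gamma_k=\tau_k$, and double-step alternating for $\gamma_k=\sqrt{\tau_k}$. With $\theta=1$, (1) is the Alt2-EG-TS method of Kim & Kim (2024).

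**Assumption 2** (Step sizes). *The sequence $\tau_k\ge1$ is nondecreasing, $\gamma_k\in[\sqrt{\tau_k},\infty]$, and $0<\eta\le1/(10L)$.*

We call a run **bounded** if it is defined for all $k$ and all points at which it evaluates a gradient lie in one compact subset of $\Omega$. The min player's time is measured by sums of the $\alpha_k$.

### 3.3. The Inner Landscape

A point is **inner critical** if $\nabla_yf=0$ there. It is an **inner strict saddle** if, in addition, $B$ has a positive eigenvalue. The remaining inner critical points form the set

$$\mathcal S:=\{z\in\Omega:\ \nabla_yf(z)=0,\ B(z)\preceq0\}.$$

Let $\sigma_1\ge\dots\ge\sigma_{d_2}$ be the eigenvalues of $B$, and put $\sigma_{d_2+1}=-\infty$. Define the open sets

$$\Gamma_j:=\{z\in\Omega:\ \sigma_j(z)>\max(\sigma_{j+1}(z),0)\},\qquad 1\le j\le d_2.$$

**Assumption 3** (Spectral gap). *For each $x\in X$, every connected component of $\{x\}\times\{y\in Y:\nabla_yf(x,y)=0\}$ that contains an inner strict saddle lies in a single $\Gamma_j$.*

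This holds if the number of positive eigenvalues of $B$ is constant on each component. In particular, it holds if the critical points of each $f(x,\cdot)$ are isolated, however degenerate they are, or if $f(x,\cdot)$ is Morse–Bott. No uniformity in $x$ is required.

**Assumption 4** (No spurious inner solution). *The function $\Phi(x)=\sup_{y\in Y}f(x,y)$ is finite on $X$, and $f(x,y)=\Phi(x)$ for all $(x,y)\in\mathcal S$.*

### 3.4. Minimax Points

A point $(x^*,y^*)$ is a **global minimax point** if $x^*$ minimizes $\Phi$ and $y^*$ maximizes $f(x^*,\cdot)$.

It is a **local minimax point** (Jin et al., 2020) if there is a function $R(\delta)\to0$ such that, for all small $\delta>0$ and all $x,y$ within $\delta$ of $x^*,y^*$,

$$f(x^*,y)\le f(x^*,y^*)\le\max_{\|y'-y^*\|\le R(\delta)}f(x,y').$$

Local minimax points are stationary and lie in $\mathcal S$. Global minimax points need not be stationary.

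When $\Phi$ is finite, Assumption 1 makes $\Phi+\frac L2\|\cdot\|^2$ convex, so $\Phi$ is locally Lipschitz. We call $x$ **critical** for $\Phi$ if $0\in\partial\Phi(x)$. Equivalently, $x$ minimizes the convex function $\Phi+\frac L2\|\cdot-x\|^2$.

## 4. Limitation of Fixed and Slowly Increasing Timescale Separation

Let $h(x)=e^{-1/x}$ for $x>0$, $h(0)=0$, and $h(x)=-e^{-1/x^2}$ for $x<0$. Define $f_0(x,y):=H(x,\cos y)$ on $\mathbb R^2$, where

$$H(x,c):=4x^2+\Big(c-\frac{c^3}3\Big)\tanh x+\frac{(1+c)^2}4h(x)+\frac{(1-c)^2}4h(-x).\tag{2}$$

**Theorem 4.1.** *The function $f_0$ is $C^\infty$, is strongly convex in $x$, and satisfies Assumptions 1, 3 and 4. The only critical point of its max function is $0$. Under Assumption 2, every run of (1) on $f_0$ is bounded.*

*For each $\eta\in(0,1/(10L)]$ and $\kappa\ge0$, there are $r>0$ and $\tau^\star$ with the following property. Suppose that Assumption 2 holds, that $\tau_{k+1}-\tau_k\le\kappa$ for all $k$, and that $\tau_n\ge\tau^\star$ for some $n$. Then, for a nonempty open set of initial points,*

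$$\limsup_k x_k\ge r,\qquad\liminf_kx_k\le-r,\qquad\limsup_k\big(\Phi(x_k)-f_0(z_k)\big)\ge r/2.$$

*If $\tau_0\ge\tau^\star$, this holds whenever $|x_0|\ge r$ and $y_0\notin\pi\mathbb Z$.*

Taking $\kappa=1$ covers all large constant separations and the schedules $\tau_k=k^{1/(2+2c)}$ of Kim & Kim (2024), with a common $r$.

The mechanism is as follows. While $x>0$, the max player approaches $y=0$ for a number of steps of order $\tau$, and gets exponentially close in $\tau$. When $x$ changes sign, $y=0$ becomes a strict saddle. Escaping takes a number of steps of order $\tau$ again, and meanwhile $x$ overshoots by a fixed amount. Bounded increments change $\tau_k$ only by a bounded factor during one such excursion.

## 5. Addressing the Limitation: Superlinear Timescale Separation

We propose schedules that satisfy

$$\frac{\tau_k}k\to\infty\qquad\text{and}\qquad\sum_k\frac1{\tau_k}=\infty,\tag{3}$$

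such as $\tau_k=(k+2)\log(k+2)$. The second condition lets the min player travel arbitrarily far. The first gives

$$\sum_{j=k}^{Mk}\alpha_j\to0\quad\text{as }k\to\infty,\quad\text{for every fixed integer }M\ge2.\tag{4}$$

Thus the min player is almost frozen between times $k$ and $Mk$. We show that this is long enough for the max player to escape.

### 5.1. Escape Time from Inner Strict Saddles

**Definition 1.** *A bounded open set $U\subset\Omega$ is* **leaky** *if there are $k_0$, $c>0$ and $\rho>1$ with the following property. For all $k\ge k_0$ and $N\ge0$, the set of points $z_k$ for which (1) produces $z_k,\dots,z_{k+N}\in U$ has measure at most $c\rho^{-N}$.*

**Proposition 5.1.** *Suppose that Assumptions 1 and 2 hold and $\tau_k\to\infty$. Every compact set $\Lambda$ of inner critical points that lies in a single $\Gamma_j$ has a leaky neighborhood.*

An orbit may drift along $\Lambda$, so this does not follow from an estimate at one saddle. The proof counts the possible routes and uses the slowness of the drift.

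The first $k$ steps of (1) can concentrate volume by a factor of at most $2^{dk}$. Comparing this with the leak rate gives the next result.

**Proposition 5.2.** *Under the hypotheses of Proposition 5.1, there is a null set $\mathcal N$ with the following property. Let the run from $z_0\notin\mathcal N$ be defined for all $k$, and let $\Lambda$ be any set as in Proposition 5.1. Then there are a neighborhood $U$ of $\Lambda$ and an integer $M\ge2$ such that*

$$\{z_k,z_{k+1},\dots,z_{Mk}\}\not\subset U\quad\text{for all large }k.$$

The null set does not depend on $\Lambda$. One random initialization therefore controls all late visits to all such saddle sets.

### 5.2. Tracking of Inner Second-Order Critical Points

For $T>0$, let $I_T(n):=\{k\ge n:\sum_{j=n}^k\alpha_j\le T\}$.

**Theorem 5.3.** *Suppose that Assumptions 1–3 and (3) hold. For almost every $z_0$ whose run is bounded, and for all $\varepsilon,T>0$,*

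$$\lim_{n\to\infty}\ \sum_{k\in I_T(n)}\alpha_k\,\mathbf 1\{\operatorname{dist}(z_k,\mathcal S)\ge\varepsilon\}=0.$$

Assumption 4 is not needed here, and the iterates need not converge.

### 5.3. Avoidance for Convergent Runs

**Theorem 5.4.** *Suppose that Assumptions 1 and 2 hold, $\tau_k\to\infty$, and $\sum_k1/\tau_k=\infty$. For almost every $z_0$, if the run is bounded and converges to $z^*$, then $\nabla f(z^*)=0$ and $B(z^*)\preceq0$. If moreover $B(z^*)\prec0$, then $S(z^*)\succeq0$.*

This answers the avoidance question of Kim & Kim (2024) at all stationary points except those where $B\preceq0$ is singular. We make no claim about the restricted Schur complement at such points.

## 6. Global Convergence

The following is our main result.

**Theorem 6.1.** *Suppose that Assumptions 1–4 and (3) hold. For almost every $z_0$ whose run is bounded:*

*(a) $\Phi(x_k)-f(x_k,y_k)\to0$.*

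*(b) Some accumulation point of $(x_k)$ is critical for $\Phi$. If the set of critical values of $\Phi$ has empty interior, then $\Phi(x_k)$ converges and every accumulation point of $(x_k)$ is critical.*

*(c) If every critical point of $\Phi$ is a global minimizer, then $\Phi(x_k)\to\min\Phi$, and every accumulation point of $(z_k)$ is a global minimax point.*

The extra condition in (b) holds when $f$ is semialgebraic, because a locally Lipschitz semialgebraic function has finitely many Clarke critical values (Bolte et al., 2007). The condition in (c) holds, for example, when $f$ is convex in $x$.

Strict saddles can also be allowed at both levels.

**Corollary 6.2.** *Suppose that Assumptions 1–4 and (3) hold, and that $\Phi$ has countably many critical points. Suppose that, whenever a critical point $x$ is not a local minimizer of $\Phi$, every maximizer $y$ of $f(x,\cdot)$ satisfies $B(x,y)\prec0$ and $S(x,y)\not\succeq0$.*

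*Then, for almost every $z_0$ whose run is bounded, $x_k$ converges to a local minimizer of $\Phi$. If some accumulation point $z^*$ has $B(z^*)\prec0$, then $z_k\to z^*$ and $z^*$ is a local minimax point.*

Together with Theorem 4.1, the main result identifies the schedules that work.

**Corollary 6.3.** *Fix $\theta$, $\eta>0$, a nondecreasing schedule $1\le\tau_k\to\infty$, and $\gamma_k\ge\sqrt{\tau_k}$. Suppose that $\tau_{k+1}-\tau_k$ has a limit in $[0,\infty]$. The following are equivalent.*

*(i) The schedule satisfies (3).*

*(ii) For every $f$ that is convex in $x$ and satisfies Assumptions 1, 3 and 4 with $L\le1/(10\eta)$, we have $\Phi(x_k)\to\inf\Phi$ for almost every $z_0$ whose run is bounded.*

*Remark 6.4.* Condition (3) gives $\sum_{j<k}\alpha_j=o(\log k)$. On $f=(x^2-y^2)/2$ we have $x_{k+1}=(1-\alpha_k+\theta\alpha_k^2)x_k$, and hence $|x_k|=k^{-o(1)}|x_0|$. So no schedule covered by Corollary 6.3 has both property (ii) and a polynomial rate. This limitation concerns the deterministic methods (1), and not their perturbed or restarted variants.

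## 7. Examples

In each example, we take a domain on which Assumption 1 holds and $\Phi$ is finite. Assumptions 3 and 4 then hold trivially if $f(x,\cdot)$ is concave or PL. They also hold in the following classes, which allow inner strict saddles. Appendix D contains the verifications.

**Example 1** (Squared weights). *Let $f(x,y)=g(x,y_1^2,\dots,y_{d_2}^2)$, where $g\in C^2$ and each $g(x,\cdot)$ is concave on $\mathbb R^{d_2}$. This is an unconstrained form of a nonconvex-concave problem with nonnegative dual variables.*

**Example 2** (Largest eigenvalue). *Let $f(x,y)=\ell(x)+y^\top M(x)y-\frac12\|y\|^4$, where $\ell$ and the symmetric matrix $M$ are $C^2$. If $Y$ is a ball containing all inner critical points, then $\Phi=\ell+\frac12\max(\lambda_{\max}(M),0)^2$.*

**Example 3** (No local minimax point). *In Example 2, take*

$$\ell(x)=2\|x\|^2,\qquad M(x)=\begin{bmatrix}1+x_1&x_2\\x_2&1-x_1\end{bmatrix},$$

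*and let $X$ and $Y$ be the open discs of radius $2$ about the origin. This problem has no local minimax point. Nevertheless, suppose that Assumption 2 and (3) hold and $\eta$ is small enough. Then almost every run started in $\{\|x\|\le1,\ \|y\|^2\le3\}$ approaches the set $\{x=0,\ \|y\|=1\}$ of global minimax points.*

## 8. Conclusion

For inner problems with strict saddles that satisfy Assumptions 3 and 4, a large timescale separation does not make the max player a maximization oracle. A schedule satisfying (3) does so along almost every bounded run. Among the schedules of Corollary 6.3, this growth is exactly what global convergence requires.

Three questions remain. We do not know how far Assumption 3 can be weakened. We have not classified schedules whose increments oscillate without bound. Finally, Corollary 6.2 does not cover outer saddles at which $\Phi$ is nonsmooth or the inner maximizer is degenerate.

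## A. Proofs for Section 4

The following lemma is also used in Appendix B. Let $\Psi_k:=w_{k-1}\circ\dots\circ w_0$, on the open set where it is defined.

**Lemma A.1.** *Under Assumptions 1 and 2, $\operatorname{Leb}(\Psi_k^{-1}(E))\le2^{dk}\operatorname{Leb}(E)$ for every Borel set $E$. If $\Omega=\mathbb R^d$, then $\Psi_k$ is a homeomorphism of $\mathbb R^d$.*

*Proof.* Since $\Omega$ is convex, $\nabla f$ is $L$-Lipschitz. The two components of $G_k$ therefore have Lipschitz constants at most $0.1$ and $0.11$ on its domain, so $G_k$ is $0.15$-Lipschitz. Hence $w_k-\mathrm{id}$ has Lipschitz constant at most $0.15\cdot1.15<1/2$.

It follows that $\Psi_k$ is injective with a $2^k$-Lipschitz inverse, which gives the measure bound. On $\mathbb R^d$, the identity plus a contraction is a homeomorphism. □

### A.1. Proof of Theorem 4.1

**Step 1: The landscape.** The function $h$ is $C^\infty$ and $|h|\le1$. Put $t=1/|x|$.

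- For $x>0$, we have $h'=t^2e^{-t}$ and $h''=(t^4-2t^3)e^{-t}$.
- For $x<0$, we have $h'=2t^3e^{-t^2}$ and $|h''|=|4t^6-6t^4|e^{-t^2}$.

Thus $0\le h'\le1$ and $|h''|\le6$. So $f_0$ has a bounded Hessian and $\partial_{xx}f_0\ge8-1-6=1$. Since $\partial_{xx}f_0(0,y)=8$, we have $L\ge8$ and $\eta\le1/80$.

We have $\partial_yf_0=-D(x,\cos y)\sin y$, where

$$D(x,c):=\partial_cH=(1-c^2)\tanh x+\frac{1+c}2h(x)-\frac{1-c}2h(-x).$$

For $|c|\le1$, we have $|D|\le2$, and $D$ has the strict sign of $x$. So for $x\ne0$ the inner critical points are $y\in\pi\mathbb Z$, and they are alternately global maximizers and strict saddles. Also $f_0(0,\cdot)\equiv0$. This proves Assumptions 3 and 4.

The max function $\Phi(x)=4x^2+\frac23\tanh|x|+h(|x|)$ is strongly convex and is minimized at $0$.

Next,

$$\partial_xH=8x+\Big(c-\frac{c^3}3\Big)\operatorname{sech}^2x+\frac{(1+c)^2}4h'(x)-\frac{(1-c)^2}4h'(-x),$$

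so $|\partial_xH-8x|\le2$. Let $c\in[\frac12,1]$. For $x\in[-\frac1{100},\frac14]$, we get $\partial_xH\ge-0.08+\frac{11}{24}\cdot\frac{15}{16}-\frac1{16}>\frac14$. For $x\ge\frac14$, we get $\partial_xH\ge2-\frac1{16}$. Since $H(-x,-c)=H(x,c)$, it follows that

$$\partial_xH\ge\tfrac14\ \text{ if }x\ge-\tfrac1{100},\ c\ge\tfrac12;\qquad\partial_xH\le-\tfrac14\ \text{ if }x\le\tfrac1{100},\ c\le-\tfrac12.\tag{5}$$

**Step 2: One iteration.** Write $(x_k',y_k')=z_k+\theta G_k(z_k)$, $c_k'=\cos y_k'$, and $x_k''=x_k'-\beta_k\partial_xH(x_k',c_k')$. Then

$$x_{k+1}=x_k-\alpha_k\partial_xH(x_k',c_k'),\qquad y_{k+1}=y_k-\eta D(x_k'',c_k')\sin y_k'.$$

From $|\partial_xH-8x|\le2$ and $\alpha_k\le1/80$, we obtain

$$x_{k+1}=(1-\lambda_k\alpha_k)x_k+\alpha_kb_k,\qquad\lambda_k\in[7,8],\quad|b_k|\le3.\tag{6}$$

Thus $(x_k)$ is bounded and $\{|x|\le1\}$ is invariant. If $|x_k|\le1$, then $|x_k'|\le1$ as well, and

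$$|x_{k+1}-x_k|\le10\alpha_k,\qquad\max\big(|x_{k+1}-x_k|,\,|x_k'-x_k|,\,|x_k''-x_k|\big)\le\tau_k^{-1/2}.\tag{7}$$

Also, $|y_k'-y_k|\le|\sin y_k|/40$ and $|y_{k+1}-y_k|\le|\sin y_k|/20$. So $y_k$ is constant if $y_0\in\pi\mathbb Z$, and otherwise it stays in one component of $\mathbb R\setminus\pi\mathbb Z$. Every run is therefore bounded.

Let $y_0\notin\pi\mathbb Z$. By evenness and periodicity, we may assume $y_0\in(0,\pi)$. Set $u(y)=-\log\tan(y/2)$, so that $\cos y=\tanh u$ and $du/dy=-1/\sin y$. Put $u_k=u(y_k)$. The mean value theorem gives

$$u_{k+1}-u_k=\eta\,\omega_kD(x_k'',c_k')\ \text{ with }\omega_k\in[\tfrac12,2],\qquad|u(y_k')-u_k|\le\tfrac1{10}.\tag{8}$$

The last bound has the following consequences.

- If $u_k\ge1$, then $c_k'\ge\frac12$. If $u_k\le-1$, then $c_k'\le-\frac12$.
- If $u_k\ge-1$, then $(1+c_k')/2\ge\frac1{12}$.
- In all cases, $1-c_k'\le3e^{-2u_k}$.

**Step 3: Constants.** Let $E=e^{9\kappa/\eta}$. Choose $r\in(0,\frac1{200}]$ so small that $a:=e^{-4/r}$ and $b:=e^{-1/(4r^2)}$ satisfy

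$$16Eb\le ar/2000.$$

For $\tau>0$, put $U=ar\tau/1000$ and $N=\lfloor r\tau/(20\eta)\rfloor$. Choose $\tau^\star$ so that, for all $\tau\ge\tau^\star$,

$$\tau^{-1/2}\le\frac r8,\qquad U\ge1,\qquad\frac{\eta aN}{24}-1\ge2U,\qquad144E\tau e^{-2U}\le\frac U2.\tag{9}$$

We claim that, *if $\tau_n\ge\tau^\star$ and $r\le x_n\le1$, then $x_m\le-r$ and $u_m\ge1$ for some $m>n$.* Steps 4–6 prove this.

**Step 4: Leaving the old saddle.** Suppose that $k\ge n$, $u_k<-1$ and $x_k\ge r$. If $x_k\le3r/2$, then $x_k'\le2r$, and (5) gives $x_{k+1}\ge x_k$. Otherwise, (7) gives $x_{k+1}\ge r$.

Moreover, $x_k''\in[r/2,2]$, and $D$ has a positive minimum on $[r/2,2]\times[-1,1]$. By (8), there is thus a first time $n_1\ge n$ with $u_{n_1}\ge-1$, and $x_{n_1}\ge r$.

**Step 5: Approaching the maximizer.** Use the values of $U$ and $N$ for $\tau=\tau_{n_1}$, and let $n_2=n_1+N$. For $n_1\le k\le n_2$, (7) gives $x_k\ge r/2$ and $x_k''\ge r/4$. While $u_k\ge-1$, we then have $D(x_k'',c_k')\ge h(r/4)/12=a/12$.

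By induction, $u_k$ increases by at least $\eta a/24$ in each of these steps. So $u_{n_2}\ge2U$ by (9).

**Step 6: Overshooting.** Let $m$ be the first time after $n_2$ at which $x_m\le-r$ or $u_m<U$. For $n_2\le k<m$, (5) gives $x_{k+1}\le x_k-\alpha_k/4$. Since $|x_k|\le1$, we obtain

$$\sum_{k=n_2}^{m-1}\alpha_k\le8,\qquad\sum_{k=n_1}^{m-1}\alpha_k\le9.$$

Bounded increments imply $\sum_k\alpha_k=\infty$, so $m$ is finite. They also imply $\tau_{k+1}\le\tau_k(1+\kappa\alpha_k/\eta)$. Hence $\tau_k\le E\tau$ for $k\le m$, and

$$\eta(m-n_2)=\sum_{k=n_2}^{m-1}\alpha_k\tau_k\le8E\tau.$$

For $x\ge-2r$, the formula for $D$ gives $D(x,c)\ge-b-3(1-c)$. Thus $D(x_k'',c_k')\ge-b-9e^{-2U}$ for $n_2\le k<m$. By (8) and Step 3,

$$u_m\ge2U-16E\tau\big(b+9e^{-2U}\big)\ge U.$$

So $x_m\le-r$, which proves the claim. Since $\cos y_m\ge0$, we also get

$$\Phi(x_m)-f_0(z_m)=\int_{-1}^{\cos y_m}|D(x_m,c)|\,dc\ge\tfrac23\tanh r\ge\frac r2.$$

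**Step 7: Conclusion.** The iteration commutes with $(x,y)\mapsto(-x,\pi-y)$. We can therefore apply the claim and its mirror image alternately, forever. This gives the three inequalities for all $z_0\in\Psi_n^{-1}\big((r,1)\times(0,\pi)\big)$, a nonempty open set by Lemma A.1.

Finally, let $\tau_0\ge\tau^\star$ and $y_0\notin\pi\mathbb Z$. If $r\le|x_0|\le1$, the claim or its mirror image applies at once. If $|x_0|>1$, then (6) shows that $|x_k|\le1$ eventually, and that $|x_k|\ge1-\frac{11}{80}>r$ at the first such time. □

## B. Proofs for Section 5

The map $w_k(z)$ and its Jacobian are continuous functions of $(z,\alpha_k,\beta_k)$ on an open set. This set contains $(p,0,0)$ for every inner critical point $p$. At $(p,0,0)$, the value of the map is $p$ and its Jacobian is

$$J_p=\begin{bmatrix}I&0\\ \eta(I+\theta\eta B)C^\top&\varphi(\eta B)\end{bmatrix},\qquad\varphi(t):=1+t+\theta t^2.\tag{10}$$

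The function $\varphi$ is positive and increasing on $[-0.1,0.1]$, and $\varphi(0)=1$. If $\tau_k\to\infty$, then $\alpha_k,\beta_k\to0$.

### B.1. Proof of Proposition 5.1

**Step 1: Expanding quadratic forms.** For $p\in\Lambda$, let $P_p$ be the orthogonal projector onto the span of the eigenvectors of $B(p)$ for $\sigma_1,\dots,\sigma_j$. Let

$$\rho_p:=\tfrac12\Big[\varphi\big(\eta\sigma_j(p)\big)+\varphi\big(\eta\max(\sigma_{j+1}(p),0)\big)\Big].$$

Since $\Lambda\subset\Gamma_j$, both depend continuously on $p$, and $\rho:=\min_\Lambda\rho_p>1$. The eigenvalues of $\varphi(\eta B(p))$ exceed $\rho_p$ on the range of $P_p$, and lie in $(0,\rho_p)$ on its kernel.

For $v=(\xi,\zeta)$ and a constant $\lambda>0$, define

$$Q_p(v):=\|P_p\zeta\|^2-\|(I-P_p)\zeta\|^2-\lambda\|\xi\|^2.$$

By (10) and compactness, there are $c,c'>0$, independent of $p$ and $\lambda$, such that

$$Q_p(J_pv)-\rho_p^2Q_p(v)\ge c\|\zeta\|^2-c'\|\xi\|\|\zeta\|-c'\|\xi\|^2+\lambda(\rho^2-1)\|\xi\|^2.$$

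Fix $\lambda$ so large that the right-hand side is at least $\frac c2\|v\|^2$.

The difference $w_k(z)-w_k(z')$ equals the average of $Dw_k$ over the segment $[z',z]$, applied to $z-z'$. So uniform continuity gives $a>0$ and $k_0$ with the following property. If $k\ge k_0$, if $p,p'\in\Lambda$ satisfy $\|p-p'\|\le3a$, and if $z,z'$ lie within $2a$ of $p$, then $w_k$ is defined at $z$ and $z'$, and

$$Q_{p'}\big(w_k(z)-w_k(z')\big)\ge\rho_p^2\,Q_p(z-z').\tag{11}$$

**Step 2: Counting routes.** Choose a finite $a/2$-net of $\Lambda$, with $m$ points. Choose an integer $\ell\ge1$ with $m\le\rho^{\ell/2}$.

Let $U$ be the open $\delta$-neighborhood of $\Lambda$. Take $\delta\le a/2$ so small, and $k_0$ so large, that $\|w_k(z)-z\|\le a/\ell$ for all $z\in U$ and $k\ge k_0$.

Suppose that $k\ge k_0$ and $z_k,\dots,z_{k+N}\in U$. Split $\{0,\dots,N\}$ into consecutive blocks of length $\ell$, the last possibly shorter. To each block assign a net point at distance less than $a$ from its first iterate. Let $p(t)$ be the point assigned to the block containing $t$. Then

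$$\|z_{k+t}-p(t)\|<2a,\qquad\|p(t+1)-p(t)\|\le3a.\tag{12}$$

At most $m^{N/\ell+1}\le m\rho^{N/2}$ routes $p(\cdot)$ arise in this way.

**Step 3: The volume of one route.** Fix such a route. Let $V$ be the open set of points $z_k$ whose orbits satisfy the first inequality of (12) for $0\le t\le N$. Let $e$ be a unit vector in $\{0\}\times\operatorname{range}P_{p(0)}$.

Suppose that $z_k,z_k'\in V$ and $z_k-z_k'=se$. Then $Q_{p(0)}(z_k-z_k')=s^2$, and iterating (11) gives

$$\rho^{2N}s^2\le Q_{p(N)}(z_{k+N}-z_{k+N}')\le(4a)^2.$$

So each line parallel to $e$ meets $V$ in a set of diameter at most $4a\rho^{-N}$. By Fubini's theorem, $\operatorname{Leb}(V)\le(4a)^d\rho^{-N}$.

Summing over routes gives the bound $m(4a)^d\rho^{-N/2}$. Hence $U$ is leaky. □

### B.2. Proof of Proposition 5.2

Let $U$ be leaky, with constants $k_0,c,\rho$. Choose an integer $M\ge2$ with $\rho^{M-1}\ge2^{d+1}$. By Lemma A.1, for $k\ge k_0$,

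$$\operatorname{Leb}\{z_0:\ z_k,\dots,z_{Mk}\in U\}\le2^{dk}\,c\,\rho^{-(M-1)k}\le c\,2^{-k}.$$

By the Borel–Cantelli lemma, the initial points for which this happens for infinitely many $k$ form a null set $\mathcal N_U$.

Let $\mathcal N$ be the union of the $\mathcal N_U$ over all leaky sets $U$ that are finite unions of balls with rational centers and radii. There are countably many such sets, so $\mathcal N$ is null.

Open subsets of leaky sets are leaky. By Proposition 5.1 and compactness, every admissible $\Lambda$ therefore has a neighborhood in this countable family. □

### B.3. Proof of Theorem 5.3

Write $g_k=\nabla_yf(z_k)$ and $x_{k+1}=x_k-\alpha_ks_k$.

**Lemma B.1.** *Under Assumptions 1 and 2, each bounded run has a constant $c_0>0$ such that $\|s_k\|\le c_0$ and*

$$\|s_k-\nabla_xf(z_k)\|+\|z_{k+1}-z_k\|\le c_0\big(\|g_k\|+\sqrt{\alpha_k}\big),\tag{13}$$

$$f(z_{k+1})-f(z_k)\ge\tfrac\eta3\|g_k\|^2-c_0\alpha_k.\tag{14}$$

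*Proof.* The gradients used by the run are bounded, and $\alpha_k,\beta_k\le\sqrt{\eta\alpha_k}$. So every point queried in step $k$ lies within $\eta\|g_k\|+O(\sqrt{\alpha_k})$ of $z_k$. This gives (13). It also gives

$$y_{k+1}-y_k=\eta(g_k+e_k),\qquad\|e_k\|\le0.1\|g_k\|+O(\sqrt{\alpha_k}).$$

By smoothness and $\eta L\le1$,

$$\begin{aligned}f(z_{k+1})-f(z_k)&\ge\eta\langle g_k,g_k+e_k\rangle-\tfrac\eta2\|g_k+e_k\|^2-O(\alpha_k)\\&=\tfrac\eta2\big(\|g_k\|^2-\|e_k\|^2\big)-O(\alpha_k).\end{aligned}$$

Since $\|e_k\|^2\le0.02\|g_k\|^2+O(\alpha_k)$, (14) follows. □

Fix a bounded run with $z_0\notin\mathcal N$, and a compact set $K\subset\Omega$ that contains it. By (14), the sequence

$$F_k:=f(z_k)+c_0\sum_{j<k}\alpha_j$$

satisfies $F_{k+1}-F_k\ge\frac\eta3\|g_k\|^2\ge0$. Fix $\varepsilon>0$, and call $k$ *bad* if $\operatorname{dist}(z_k,\mathcal S)\ge\varepsilon$.

**Lemma B.2.** *There are an integer $M\ge2$ and $\delta>0$ such that $F_{Mk}-F_k>\delta$ for all sufficiently large bad $k$.*

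*Proof.* Suppose not. Using (4), for each $n\ge2$ we can choose a bad time $k_n\ge n$ with

$$F_{nk_n}-F_{k_n}\le\frac1n,\qquad\sum_{j=k_n}^{nk_n}\alpha_j\le\frac1n.$$

Pass to a subsequence along which $z_{k_n}\to p=(x^*,y^*)$. Then $p\notin\mathcal S$.

Uniformly over $k_n\le k<nk_n$, we have $x_k\to x^*$ and $g_k\to0$. By (13), also $z_{k+1}-z_k\to0$ uniformly. By compactness, these iterates approach

$$Z:=\{(x^*,y)\in K:\ \nabla_yf(x^*,y)=0\}$$

uniformly. In particular $p\in Z$, so $p$ is an inner strict saddle.

By Assumption 3, the component of $p$ in $Z$ lies in one open set $\Gamma_j$. In a compact metric space, each component is the intersection of the clopen sets containing it. So there is a relatively clopen set $\Lambda\subset Z$ with $p\in\Lambda\subset\Gamma_j$.

The compact sets $\Lambda$ and $Z\setminus\Lambda$ are a positive distance apart, unless the latter is empty. The steps tend to zero and $z_{k_n}\to p$. Hence the iterates with $k_n\le k<nk_n$ approach $\Lambda$ uniformly. For large $n$, this contradicts Proposition 5.2. □

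*Proof of Theorem 5.3.* Take $M$ and $\delta$ from Lemma B.2. By (4),

$$\epsilon_n:=\sup_{k\ge n}\sum_{j=k}^{Mk}\alpha_j\to0.$$

Let $n$ be large. Let $b_1$ be the first bad time in $I_T(n)$. Let $b_{i+1}$ be the first bad time in $I_T(n)$ that is at least $Mb_i$. Suppose that this produces $q$ times.

The intervals $[b_i,Mb_i)$ are disjoint and cover all bad times in $I_T(n)$. On each of them, the nondecreasing sequence $F$ gains more than $\delta$. Therefore

$$q\delta\le\max_Kf-\min_Kf+c_0(T+\epsilon_n).$$

So $q$ is bounded independently of $n$. The sum in the theorem is at most $q\epsilon_n$, which tends to zero. □

### B.4. Proof of Theorem 5.4

Let a bounded run converge to $z^*$. By (14), $\nabla_yf(z^*)=0$. By (13), $s_k\to\nabla_xf(z^*)$. Since $\sum_k\alpha_ks_k$ converges and $\sum_k\alpha_k=\infty$, this limit is zero.

If $B(z^*)$ has exactly $j\ge1$ positive eigenvalues, then $z^*\in\Gamma_j$. Proposition 5.2 with $\Lambda=\{z^*\}$ then gives $z_0\in\mathcal N$.

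It remains to exclude stationary points $p$ with $B\prec0$ and $S\not\succeq0$. Fix one. For the difference $(\xi,\zeta)$ of two orbits, put $e=\zeta+B^{-1}C^\top\xi$, with all matrices evaluated at $p$.

The $x$-component of $w_k(z)$ is $x-\alpha_k\nabla_xf(z+\theta G_k(z))$. As $z\to p$ and $k\to\infty$, the derivative of $z\mapsto\nabla_xf(z+\theta G_k(z))$ tends to the linear map

$$(\xi,\zeta)\mapsto S\xi+C(I+\theta\eta B)e.$$

By (10), $J_p$ sends $e$ to $\varphi(\eta B)e$, and $\nu:=\|\varphi(\eta B)\|<1$.

So for each $\delta>0$, there are an open ball $U_p$ about $p$ and a time $k_p$ with the following property. For $k\ge k_p$, one step applied to two points of $U_p$ gives

$$\begin{aligned}\|e^+\|&\le\nu\|e\|+\delta(\|\xi\|+\|e\|),\\ \|\xi^+-(I-\alpha_kS)\xi\|&\le\alpha_k\big(L\|e\|+\delta(\|\xi\|+\|e\|)\big).\end{aligned}$$

We may also assume that $\alpha_k\|S\|\le1$ for $k\ge k_p$.

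Split $\xi=\xi_u+\xi_s$ along the negative and nonnegative eigenspaces of $S$. Let $-\mu$ be the negative eigenvalue closest to zero. Put $\omega=\min(1,\mu/(8L))$, and choose $\delta$ with $3\delta\le\min(\mu/8,(1-\nu)\omega)$.

On the cone $\{\|\xi_s\|\le\|\xi_u\|,\ \|e\|\le\omega\|\xi_u\|\}$, we have $\|\xi\|+\|e\|\le3\|\xi_u\|$. Hence

$$\|\xi_u^+\|\ge\big(1+\tfrac34\mu\alpha_k\big)\|\xi_u\|,\qquad\|\xi_s^+\|\le\big(1+\tfrac14\mu\alpha_k\big)\|\xi_u\|,\qquad\|e^+\|\le\omega\|\xi_u\|.$$

So the cone is preserved while both orbits stay in $U_p$. Since $\sum_k\alpha_k=\infty$, two orbits with a nonzero difference in the cone cannot both stay in $U_p$ forever.

For $k\ge k_p$, consider the Borel set of points whose orbits from time $k$ remain in $U_p$. It meets each line parallel to a fixed nonzero cone vector in at most one point, so it is null. By Lemma A.1, its preimage under $\Psi_k$ is null.

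Countably many of the balls $U_p$ cover all the points $p$ in question. Taking the union over these balls and over $k$ completes the proof. □

## C. Proofs for Section 6

### C.1. Proof of Theorem 6.1

Fix a bounded run, contained in a compact set $K\subset\Omega$, for which the conclusion of Theorem 5.3 holds.

**(a)** The gap $\Delta(z):=\Phi(x)-f(z)$ is continuous and nonnegative. By Assumption 4, it vanishes on $\mathcal S$. Write $\Delta_k=\Delta(z_k)$. Since $\Phi$ is Lipschitz on compact sets, Lemma B.1 gives $c_1>0$ with

$$\Delta_{k+1}\le\Delta_k+c_1\alpha_k.$$

Let $\delta>0$. Choose $\varepsilon>0$ such that $\Delta(z)<\delta$ whenever $z\in K$ and $\operatorname{dist}(z,\mathcal S)<\varepsilon$. Put $T=\delta/c_1$.

For large $k$, let $n$ be the least integer with $\sum_{j=n}^k\alpha_j\le T$. As $k\to\infty$, we have $n\to\infty$ and this sum tends to $T$. By Theorem 5.3, some $j\in[n,k]$ has $\operatorname{dist}(z_j,\mathcal S)<\varepsilon$. Hence

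$$\Delta_k\le\Delta_j+c_1T\le2\delta.$$

This proves (a).

It follows that $f(z_{k+1})-f(z_k)\to0$, so $g_k\to0$ by (14). Then (13) gives

$$s_k-\nabla_xf(z_k)\to0,\qquad z_{k+1}-z_k\to0.\tag{15}$$

**(b)** Let $K_x$ be the projection of $K$ onto $X$. Let $X_0\subset X$ be a compact convex set that contains $K_x$ in its interior. Define

$$\psi(x):=\min_{u\in X_0}\big\{\Phi(u)+L\|u-x\|^2\big\}.$$

The objective is strongly convex in $u$, so its minimizer $\hat x$ is unique and continuous in $x$. Put $\varrho(x)=\|\hat x-x\|$. If $x\in K_x$ and $\varrho(x)=0$, then the optimality condition at this interior point shows that $x$ is critical. In that case $\psi(x)=\Phi(x)$.

By smoothness, and because $\Phi(\hat x_k)+L\varrho(x_k)^2\le\Phi(x_k)$,

$$\langle\nabla_xf(z_k),\hat x_k-x_k\rangle\le f(\hat x_k,y_k)-f(z_k)+\tfrac L2\varrho(x_k)^2\le\Delta_k-\tfrac L2\varrho(x_k)^2.$$

Using (a) and (15), we obtain

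$$\psi(x_{k+1})\le\Phi(\hat x_k)+L\|\hat x_k-x_k+\alpha_ks_k\|^2\le\psi(x_k)-\alpha_k\big(L^2\varrho(x_k)^2-o(1)\big).\tag{16}$$

Since $\psi$ is bounded below and $\sum_k\alpha_k=\infty$, we get $\liminf_k\varrho(x_k)=0$. So some accumulation point is critical.

Now assume that the critical values have empty interior. Suppose that $\psi(x_k)$ does not converge. Pick a noncritical value $v$ strictly between its lower and upper limits. By compactness, there is $\delta>0$ such that $\varrho\ge\delta$ on $\{x\in K_x:|\psi(x)-v|\le\delta\}$.

For large $k$, the sequence $\psi(x_k)$ changes by at most $\delta$ per step. By (16), it decreases whenever it is within $\delta$ of $v$. So $\psi(x_k)\le v$ implies $\psi(x_{k+1})\le v$, which is a contradiction. Thus $\psi(x_k)$ converges.

Suppose next that an accumulation point $\bar x$ has $\varrho(\bar x)>0$. Choose $\delta>0$ such that $\varrho\ge\delta$ within distance $2\delta$ of $\bar x$. There are arbitrarily large $k$ with $\|x_k-\bar x\|<\delta$. For such $k$, let $m$ be least with $\sum_{j=k}^{m-1}\alpha_j\ge\delta/c_0$.

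Then $x_k,\dots,x_{m-1}$ lie within $2\delta$ of $\bar x$. For large $k$, (16) gives

$$\psi(x_m)\le\psi(x_k)-\frac{L^2\delta^3}{2c_0}.$$

This contradicts the convergence of $\psi(x_k)$. So every accumulation point is critical. Since $\Phi=\psi$ at these points, $\Phi(x_k)$ converges.

**(c)** Here $\Phi$ has at most one critical value. By (b), every accumulation point $(\bar x,\bar y)$ has $\Phi(\bar x)=\min\Phi$. By (a), $f(\bar x,\bar y)=\Phi(\bar x)$. □

### C.2. Proof of Corollary 6.2

Take a bounded run outside the null sets of Theorems 5.4 and 6.1. By (15), the accumulation sets of $(x_k)$ and $(z_k)$ are connected. By Theorem 6.1(b), the former is countable, so it is a single point $x^*$. By Theorem 6.1(a), the latter consists of points $(x^*,y)$ where $y$ maximizes $f(x^*,\cdot)$.

A maximizer with $B\prec0$ is isolated among the maximizers. So if one accumulation point $z^*$ has $B(z^*)\prec0$, then $z_k\to z^*$. If $x^*$ were not a local minimizer, this would happen with $S(z^*)\not\succeq0$, contrary to Theorem 5.4.

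Finally, suppose that $B(z^*)\prec0$. The implicit function theorem gives a $C^1$ map $y(x)$ near $x^*$ with $y(x^*)=y^*$ and $(x,y(x))\in\mathcal S$. By Assumption 4, for all $x$ near $x^*$ and all $y\in Y$,

$$f(x^*,y)\le f(z^*)=\Phi(x^*)\le\Phi(x)=f(x,y(x)).$$

Since $\|y(x)-y^*\|=O(\|x-x^*\|)$, the point $z^*$ is a local minimax point. □

### C.3. Proof of Corollary 6.3

Theorem 6.1(c) shows that (i) implies (ii).

Assume that (i) fails. Take $f=tf_0$, with $t>0$ so small that the bound on $L$ holds. Running (1) on $tf_0$ with step size $\eta$ is the same as running it on $f_0$ with step size $t\eta$. Below, $\alpha_k$ refers to the latter run. All runs are bounded.

If the increments of $\tau_k$ have a finite limit, they are bounded, and Theorem 4.1 contradicts (ii).

Otherwise $\tau_k/k\to\infty$, so the failure of (i) means that $\sum_k\alpha_k<\infty$. By (6), for every $k$,

$$|x_k|\ge|x_0|\prod_{j\ge0}(1-8\alpha_j)-3\sum_{j\ge0}\alpha_j.$$

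The product is positive, so the right-hand side exceeds $1$ for all large $|x_0|$. This again contradicts (ii). □

## D. Proofs for Section 7

### D.1. Proof of Example 1

Fix $x$ and put $v=(y_i^2)_i$. All derivatives of $g$ below are with respect to $v$. A point $y$ is critical exactly when $y_i\partial_ig=0$ for all $i$. Also,

$$B=2\operatorname{diag}(\nabla g)+4\operatorname{diag}(y)\,\nabla^2g\,\operatorname{diag}(y).$$

At a critical point, $B$ is block diagonal. Its block on the support of $y$ is negative semidefinite, and its other block is diagonal with entries $2\partial_ig$. So the number of positive eigenvalues of $B$ equals the number of positive entries of $\nabla g$.

If this number is zero, then $v$ satisfies the optimality conditions for maximizing the concave function $g$ over $v\ge0$. This proves Assumption 4.

Now let $v,v'$ come from critical points with the same support. Then $\langle\nabla g(v)-\nabla g(v'),v-v'\rangle=0$. Since $\nabla^2g\preceq0$, this forces $\nabla^2g\cdot(v-v')=0$ along the segment between them. Hence $\nabla g(v)=\nabla g(v')$.

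So $\nabla g$ takes finitely many values on the critical set, and it is constant on each component. This proves Assumption 3. □

### D.2. Proofs of Examples 2 and 3

In Example 2, we have $\nabla_yf=2(M-\|y\|^2I)y$ and $B=2(M-\|y\|^2I-2yy^\top)$. The inner critical set consists of $0$ and, for each positive eigenvalue $\lambda$ of $M$, the sphere of radius $\sqrt\lambda$ in its eigenspace. The spectrum of $B$ is constant on each of these sets, which gives Assumption 3.

At a critical point, $f=\ell+\frac12\|y\|^4$, and $B\preceq0$ holds exactly when $\|y\|^2=\max(\lambda_{\max}(M),0)$. These points are the global maximizers. This gives Assumption 4 and the formula for $\Phi$.

In Example 3, $f$ is convex in $x$, and

$$\Phi(x)=2\|x\|^2+\tfrac12(1+\|x\|)^2,\qquad\nabla_xf=4x+(y_1^2-y_2^2,\ 2y_1y_2).$$

At a point of $\mathcal S$ with $x\ne0$, we have $\langle\nabla_xf,x\rangle=4\|x\|^2+\|x\|\|y\|^2>0$. At a point of $\mathcal S$ with $x=0$, we have $\|\nabla_xf\|=1$. So $\mathcal S$ contains no stationary point, and there is no local minimax point.

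Let $K=\{\|x\|\le1,\ \|y\|^2\le3\}$. On $K$, we have $\langle\nabla_xf,x\rangle\ge1$ where $\|x\|=1$, and $\langle\nabla_yf,y\rangle\le-6$ where $\|y\|^2=3$.

The gradients used in a step from $z\in K$ differ from $\nabla f(z)$ by $O(\eta)$, and $\alpha_k\le\eta$. For small $\eta$, the norm of each block therefore decreases in a fixed collar of its boundary, and no step can cross that collar. So $K$ is invariant, and all runs started in $K$ are bounded. Theorem 6.1(c) now gives the claim. □
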